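\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof That Viscous-Retained Democracy Does No Harm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viscous-retained democracy is a delegation protocol for federated learning in which a client passes on a fixed fraction of its voting weight and casts the rest itself. Kesari and Kesari introduced it, and their main theorem says that it is asymptotically no less accurate than direct voting. First, we prove this from one identity and one application of Chebyshev's inequality, with no auxiliary lemma. The proof also gives an explicit bound: if there are $N$ delegations, each raising competence by at least $c$, and at most $K$ of them lead to any one voter, then the loss in accuracy is at most $K/(c^2N)$ at every viscosity. Second, we make the hypotheses precise. The original proof treats a competence gap and a path length as constants, which the printed statement does not say. Our proof covers that setting and more, and we show by counterexample that the statement is false if either quantity is left uncontrolled.
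\end{abstract}

\section{Introduction}

In federated learning (FL), a server combines model updates from many clients. Giving all clients the same weight corresponds to direct voting. Kesari and Kesari \cite{kesari} proposed that clients instead delegate weight to more competent neighbors. In their \emph{viscous-retained democracy}, a delegator forwards a fraction $\alpha$ of the weight it holds and keeps the remainder. Their main result \cite[Theorem~2]{kesari} is that this protocol has the \emph{do no harm} property: its loss in accuracy against direct voting vanishes in large networks.

Their argument checks the hypotheses of a lemma of Halpern et al.\ \cite{halpern}, which does the probabilistic work. That lemma controls the direct tally by Hoeffding's inequality and the delegated tally by a bound on squared weights and Chebyshev's inequality. It then splits into cases according to where the majority threshold lies.

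Our first contribution is a proof that controls neither tally. On a common set of ballots, delegation can turn a correct outcome into a wrong one only by lowering the tally. The change in the tally is a sum of one bounded term per delegator. These terms have positive means, and terms from different delegation trees are independent, so the sum is rarely negative. This is the entire proof of Theorem~\ref{thm:main}.

Our second contribution concerns the statement. It requires only that competencies be distinct, whereas the proof in \cite{kesari} needs the improvement from delegation to stay bounded away from zero as the network grows. Without such a condition the statement is false (Theorem~\ref{thm:counter}). We therefore make the condition explicit, in a weaker form than the original proof uses.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes notation. Section~\ref{sec:vote} contains the results; the proof of the main theorem, in Section~\ref{sec:main}, does not depend on the counterexamples. Section~\ref{sec:future} lists open directions.

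\section{Related Work}
\label{sec:related}

Two lines of work are relevant, one on accuracy guarantees for delegation and one on damping delegated votes.

\subsection{Do No Harm in Liquid Democracy}

Kahng, Mackenzie and Procaccia \cite{kahng} defined do no harm and showed that no local mechanism combines it with positive gain. Halpern et al.\ \cite[Lemma~1]{halpern} showed that it follows from a sublinear maximum weight together with a linear increase in total competence. Their proof is the closest to ours. The idea of comparing a competence increase with a variance is theirs, and they credit their variance bound to \cite{kahng}. Chatterjee et al.\ \cite{chatterjee} obtained guarantees on particular classes of graphs, and Gilbert et al.\ \cite{gilbert} studied votes correlated through a public signal. Both papers use a prescribed margin to decide when a neighbor counts as more competent.

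Halpern et al.\ also define the two tallies on the same ballots, but estimate them separately. We estimate only their difference, a standard coupling device that removes the second tail bound and the case distinction.

\subsection{Viscous and Fractional Delegation}

Boldi et al.\ \cite{boldi} introduced viscous democracy, in which a vote decays at each hop, and Armstrong et al.\ \cite{armstrong} studied its accuracy. Kesari and Kesari \cite{kesari} showed that discarding the decayed weight can do harm, and observed that retaining it keeps the total weight fixed. We follow each vote as it spreads along its path, a viewpoint familiar from fractional and random-walk delegation rules \cite{utke}.

\section{Model}
\label{sec:model}

We work in the model of \cite{kesari}.

\subsection{Social Choice Framework}

A set $V$ of $n$ voters, the clients in FL, chooses between a correct alternative $a^+$ and a wrong alternative $a^-$. The ballot $X_v$ of voter $v$ is $1$ if it supports $a^+$ and $0$ otherwise. Ballots are independent, and $q_v=\mathbb E X_v\in[0,1]$ is the \emph{competence} of $v$.

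\subsection{Delegation Process}

The voters are the vertices of a network $G$. A voter $v$ is either a \emph{delegator}, who names a neighbor $d(v)$, or a \emph{guru}, for whom we set $d(v)=v$. Let $U$ be the set of delegators. Delegation is always \emph{upward}, meaning that $q_{d(v)}>q_v$ for all $v\in U$. We write $d^m$ for the $m$-fold iterate of $d$.

\subsection{Delegation Graph}

The edges $v\to d(v)$ with $v\in U$ form a forest whose roots are the gurus. Let $N=|U|$ be its number of edges, and let $K$ be the largest number of delegators in one tree.

\subsection{Accuracy}

Viscous-retained democracy with viscosity $\alpha\in[0,1]$ gives voter $u$ the weight
\begin{equation}
\label{eq:weights}
w_u=
\begin{cases}
\sum_p (1-\alpha)\alpha^{|p|} & \text{if $u$ is a delegator},\\
\sum_p \alpha^{|p|} & \text{if $u$ is a guru},
\end{cases}
\end{equation}
where $p$ ranges over the directed paths ending at $u$, including the path of length $|p|=0$. Direct voting gives every voter weight $1$. The two tallies for $a^+$ are
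\[
S=\sum_{u\in V}w_uX_u
\qquad\text{and}\qquad
S_0=\sum_{u\in V}X_u .
\]
The alternative with more weight wins. Ties are broken in the same way under both protocols, by a fixed choice or by a coin. The \emph{accuracy} of a protocol is the probability that $a^+$ wins. At $\alpha=0$ the protocols coincide, so we assume $\alpha>0$.

\section{Vote Propagation}
\label{sec:vote}

After stating the hypotheses, we establish two results.
\begin{itemize}
\item Distinct competencies, many delegations and small trees do not by themselves imply do no harm.
\item They do imply it once the constants in the proof of \cite{kesari} are independent of $n$.
\end{itemize}

\subsection{Do No Harm Property}

The \emph{gain} of an instance is the accuracy of viscous-retained democracy minus that of direct voting. \emph{Do no harm} \cite{kahng} holds on a class of instances if, for each $\varepsilon>0$, all instances in the class with sufficiently many voters have $\gain\ge-\varepsilon$.

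Our first assumption collects the printed hypotheses of \cite[Theorem~2]{kesari}. That paper writes both size conditions with the symbol $\mathcal O(n)$, and we give each the meaning it has in the proof there.

\begin{assumption}
\label{ass:size}
Uniformly over the class, $K=o(n)$ and $N=\Omega(n)$. Competencies are pairwise distinct.
\end{assumption}

The original proof also uses the least competence gap $c_{\min}$ between a delegator and its guru, and the length $m$ of the longest delegation path. It treats both as constants, in order to conclude that $c_{\min}\alpha^mN$ is linear in $n$. We need only the following consequence.

\begin{assumption}
\label{ass:gap}
There are $c>0$ and an integer $m\ge1$, fixed for the class, such that $m$ hops raise competence by at least $c$ on average:
\begin{equation}
\label{eq:gap}
\sum_{v\in U}\bigl(q_{d^m(v)}-q_v\bigr)\ge cN .
\end{equation}
\end{assumption}

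In the setting of the original proof, $d^m(v)$ is the guru of $v$, so \eqref{eq:gap} holds with $c=c_{\min}$. One may instead read $c_{\min}$ as the least gap across a single delegation, as in \cite[Lemma~4.3]{kesari}. Then \eqref{eq:gap} holds with $c=c_{\min}$ and $m=1$, and no condition on path lengths is needed.

\subsection{Why the Constants Are Needed}

Part (a) below shows that the gap must be controlled even when all trees have bounded size. Part (b) shows that a fixed gap between delegators and their gurus is not enough when paths may grow.

\begin{theorem}
\label{thm:counter}
Assumption~\ref{ass:size} alone does not imply do no harm. There are arbitrarily large instances with distinct competencies and $N\ge n/2$ of each of the following kinds.
\begin{itemize}
\item[(a)] For fixed $\alpha\in(1/4,1]$: $K=2$, no path has more than one edge, and $\gain\le-1/12$.
\item[(b)] For fixed $\alpha\in(0,1)$: $K=O(n^{4/5})$, every guru exceeds each of its delegators in competence by at least $1/3$, and $\gain\le-1/5$.
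\end{itemize}
\end{theorem}

\begin{proof}
We specify a delegation forest and let $G$ be its underlying graph. On a fixed forest the gain is a polynomial in the competencies. We may therefore use competencies $q$ that increase only weakly along edges, provided the claimed inequalities on gains and gaps hold strictly. Indeed, take $r\in[0,1]^V$ with distinct entries that increase along edges, and replace $q$ by $(1-\eta)q+\eta r$ for a sufficiently small $\eta>0$.

(a) Take $2t$ trees of two voters each, with both competencies $0$ in half of these trees and both $1$ in the other half. Add a guru with two direct delegators, all three of competence $3/4$. Then $n=4t+3$ and $N=2t+2$. The two-voter trees cancel under both protocols. Direct voting thus follows the majority of the last three voters and has accuracy $27/32$. After delegation their guru decides alone, because $1+2\alpha>2(1-\alpha)$. The gain is $3/4-27/32=-3/32<-1/12$.

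(b) Take $t$ trees, in each of which $t^4$ leaves delegate to a hub and a path of $t$ edges leads from the hub to the guru. Add $t^3$ isolated gurus. Give all gurus competence $1$ and all delegators competence $1/2$. Then $N=t^5+t^2\sim n$ and $K=t^4+t$. Call the weight cast for $a^+$ minus the weight cast for $a^-$ the \emph{lead}. Under direct voting the lead has mean $t^3+t$ and variance $N$, so the accuracy tends to $1$ by Chebyshev's inequality.

After delegation each guru has weight at most $(1-\alpha)^{-1}+t^4\alpha^{t+1}=O(1)$, so the gurus together have weight $O(t^3)$. Fix one hub. For large $t$, its weight $(1-\alpha)(1+\alpha t^4)$ exceeds that total. The lead among the other delegators is symmetric about zero and independent of the hub's ballot. With probability at least $1/4$, that lead is nonpositive and the hub votes wrongly, in which case $a^-$ wins. Hence $\gain\le-1/4+o(1)$.
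\end{proof}

\subsection{Viscous-Retained Democracy}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Every instance with $N\ge1$ that satisfies \eqref{eq:gap} for some $c>0$ and integer $m\ge1$ has
\[
\gain\ \ge\ -\frac{K}{(\alpha^{m-1}c)^2\,N}.
\]
In particular, viscous-retained democracy satisfies do no harm under Assumptions~\ref{ass:size} and~\ref{ass:gap}.
\end{theorem}

\begin{proof}
For a voter $v$ with path $v=v_0,\dots,v_\ell$ to its guru, put
\[
Y_v=\sum_{k=0}^{\ell-1}(1-\alpha)\alpha^kX_{v_k}+\alpha^\ell X_{v_\ell}.
\]
This is a weighted average of ballots, in which $v_k,\dots,v_\ell$ together have share $\alpha^k$. Grouping the paths in \eqref{eq:weights} by their first voter gives $S=\sum_vY_v$. A guru has $Y_v=X_v$ and a delegator has $Y_v=(1-\alpha)X_v+\alpha Y_{d(v)}$, so
\begin{equation}
\label{eq:identity}
S-S_0=\alpha Z,\qquad\text{where}\quad Z=\sum_{v\in U}\bigl(Y_{d(v)}-X_v\bigr).
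\end{equation}
Setting every ballot to $1$ shows that both protocols have total weight $n$, and hence the same majority threshold. With the same ballots and tie-break, direct voting can therefore succeed while delegation fails only if $Z<0$.

Every ballot in the average $Y_{d(v)}$ has mean at least $q_v$, and a share of at least $\alpha^{m-1}$ has mean at least $q_{d^m(v)}$. Thus $\mathbb EZ\ge\alpha^{m-1}cN$ by \eqref{eq:gap}.

The terms of $Z$ lie in $[-1,1]$, and terms from different trees are independent. So at most $KN$ ordered pairs of terms have nonzero covariance, and each covariance is at most $1$. Thus $\Var Z\le KN$, and Chebyshev's inequality gives
\[
-\gain\ \le\ \Pr[Z<0]\ \le\ \frac{\Var Z}{(\mathbb EZ)^2}\ \le\ \frac{K}{(\alpha^{m-1}c)^2\,N}.
\]
Under the two assumptions, $c$ and $m$ are fixed and $K/N\to0$.
\end{proof}

The argument gives more than the original theorem in three respects.
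\begin{itemize}
\item It needs only $K=o(N)$, so the delegators may be a vanishing fraction of the voters.
\item For $m=1$ the loss is at most $K/(c^2N)$, even if $\alpha$ varies with $n$. For $\alpha=1$, which is liquid democracy, the same bound holds for every $m$.
\item It uses independence only between trees. Ballots within a tree may be arbitrarily correlated, as they may be when neighboring clients hold overlapping data.
\end{itemize}

Finally, Assumption~\ref{ass:gap} gives up no case that the original route could reach. That route requires $\sum_v(w_v-1)q_v\ge\beta n$ for a constant $\beta>0$ \cite[Equation~(2)]{kesari}, and the left side equals $\sum_{v\in U}(\mathbb EY_v-q_v)$. For fixed $\alpha<1$ we have $\mathbb EY_v\le q_{d^m(v)}+\alpha^{m+1}$, so \eqref{eq:gap} holds with $c=\beta/2$ as soon as $\alpha^{m+1}\le\beta/2$. For $\alpha=1$ it holds with $c=\beta$ and $m=n$, which suffices because the bound then does not involve $m$.

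\section{Future Work}
\label{sec:future}

The FedVRD algorithm of \cite{kesari} saves communication by dropping clients whose weight does not exceed a threshold. This discards weight, so \eqref{eq:identity} no longer holds. A natural next step is to determine which thresholds preserve do no harm. Another is to look for an analogue of \eqref{eq:identity} that controls the error of averaged model updates in place of a binary outcome.

\begin{thebibliography}{9}

\bibitem{armstrong}
B.~Armstrong, S.~Alouf-Heffetz and N.~Talmon.
Optimizing viscous democracy.
In \emph{Proceedings of IJCAI}, pages 2643--2650, 2024.

\bibitem{boldi}
P.~Boldi, F.~Bonchi, C.~Castillo and S.~Vigna.
Viscous democracy for social networks.
\emph{Communications of the ACM}, 54(6), 2011.

\bibitem{chatterjee}
K.~Chatterjee, S.~Gilbert, S.~Schmid, J.~Svoboda and M.~Yeo.
When is liquid democracy possible? On the manipulation of variance.
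In \emph{Proceedings of PODC}, pages 241--251, 2025.

\bibitem{gilbert}
S.~Gilbert, S.~Schmid, S.~Schnell, J.~Svoboda and M.~Yeo.
Liquid democracy under vote correlation: On the fallacies of averaging and the excluded middle.
arXiv:2608.16738, 2026.

\bibitem{halpern}
D.~Halpern, J.~Y.~Halpern, A.~Jadbabaie, E.~Mossel, A.~D.~Procaccia and M.~Revel.
In defense of fluid democracy.
arXiv:2107.11868, 2021. A later version, with A.~Berinsky, is titled \emph{Tracking truth with liquid democracy}.

\bibitem{kahng}
A.~Kahng, S.~Mackenzie and A.~D.~Procaccia.
Liquid democracy: An algorithmic perspective.
In \emph{Proceedings of AAAI}, 2018; \emph{Journal of Artificial Intelligence Research}, 70, 2021.

\bibitem{kesari}
A.~V.~R.~Kesari and K.~R.~Kesari.
Fluid democracy in federated data aggregation.
arXiv:2507.02710, 2025.

\bibitem{utke}
M.~Utke and U.~Schmidt-Kraepelin.
Anonymous and copy-robust delegations for liquid democracy.
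arXiv:2307.01174, 2023.

\end{thebibliography}

\end{document}
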